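# The Mean Shift Anomaly Index Under Background Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean shift anomaly index of a point is the total distance that the algorithm moves it. We determine how large this index is inside uniform background noise. In every dimension, it exceeds $R$ bandwidths with probability $\exp(-\Theta(R(\log R)^{3/2}))$, and its maximum over the background observations has order $h\log n/(\log\log n)^{3/2}$. The same tail holds for the length of a gradient line of the Bargmann–Fock field. As a consequence, in large samples the index ranks background noise as less anomalous than the structure. The proof uses a doubling inequality for the numerical rank of the Gaussian kernel.

## 1 Introduction

Contaminated data are often modeled by a mixture $\pi f+(1-\pi)u$, in which $f$ describes a structure and $u$ is uniform. Xiang and Chen [14] use this model to motivate mean shift denoising. They also propose an anomaly index: run the mean shift from an observation until it converges, and record the length of the path.

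How large is the index of a background observation in that model? Away from the structure the density is constant, so the population mean shift does not move the point at all. The entire path is produced by sampling fluctuations. Its length is therefore the quantity against which a threshold for the index must be calibrated.

**Our Contributions.** We find the order of the logarithm of the tail probability of this length. The result concerns the discrete algorithm on a finite sample, in any dimension. It gives the order of the largest background index, and it shows that the index orders background and structure in the opposite way from the one intended.

**Related Work.** The mean shift goes back to [7], and its convergence is studied in [15]. Statistical results on its paths [1, 2] compare estimated gradient lines with those of the population density, which reduce to points in a flat region. A related displacement score is evaluated empirically in [8], and it is reported in [9] to fail when anomalies are frequent. We know of no earlier distribution theory for the index under background noise.

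The closest mathematical work is by Nazarov, Sodin and Volberg [11]. They obtain the exponent $R(\log R)^{3/2}$ for the *diameter* of a basin of a different random potential in the plane. We borrow their strategy of selecting many points with a small gradient and bounding a covariance determinant. A diameter bound does not control *length*, since a path can fold into many nearly coincident strands. Handling such paths in every dimension, with no loss in the exponent, is the main new step here. On the line, the Gaussian limit of our problem is a persistence problem, for which [6, Theorem 1] gives the upper bound $e^{-cR\log R}$.

We also use the comparison of a gradient path with a valley line, or talweg [5], and the classical Bezoutian interpolation formula.

**Outline.** Section 2 defines the index and rescales it. Section 3 states the results, and Section 4 applies them to anomaly detection and denoising. Section 5 describes their limits. The proofs are in the appendices.

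## 2 Review of the Anomaly Index

Let $X_1,\dots,X_n\in\mathbb R^d$ be independent with law $P$, and let $K(u)=e^{-|u|^2/2}$. The empirical mean shift with bandwidth $h$ and the anomaly index are

$$
\mathbb M(x)=\frac{\sum_iX_iK((x-X_i)/h)}{\sum_iK((x-X_i)/h)},\qquad
A_n(x)=\sum_{t\ge0}|\mathbb M^{t+1}(x)-\mathbb M^t(x)|.
$$

The sample defining $\mathbb M$ stays fixed during the iteration.

### 2.1 A Framework for The Background Noise

Suppose that $P$ has constant density $p_0$ near $x$. Put $Y_i=(X_i-x)/h$ and $\lambda=p_0nh^d$, and define

$$
F(y)=\sum_iK(y-Y_i),\qquad G=\lambda^{-1/2}\big(F-(2\pi)^{d/2}\lambda\big).
$$

In these coordinates one mean shift step is

$$
y\longmapsto y+\sigma(y)\nabla G(y),\qquad \sigma=\sqrt\lambda/F. \tag{1}
$$

We have $G=K*\nu$, where $\nu=\lambda^{-1/2}(\sum_i\delta_{Y_i}-\lambda\,dy)$. Replacing $\nu$ by white noise gives a Gaussian field $Z$ with covariance $\pi^{d/2}e^{-|y-y'|^2/4}$. Up to scaling, $Z$ is the Bargmann–Fock field.

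## 3 Theoretical Results

We use two assumptions.

- **(A1)** $P$ has constant density $p_0>0$ on an open set $U$. The set $B\subset U$ is compact and has nonempty interior.
- **(A2)** The bandwidth is deterministic, and $h\le n^{-\beta}$ and $nh^d\ge n^\beta$ for some $\beta>0$.

Assumption (A1) places no condition on $P$ outside $U$, so the structure may lie on a manifold. Assumption (A2) includes the usual rates $n^{-1/(d+4)}$ and $n^{-1/(d+6)}$. Throughout, we write

$$
T=n^{\beta/(60d)},\qquad \rho_n=\frac{h\log n}{(\log\log n)^{3/2}}.
$$

### 3.1 Inference for The Empirical Index

**Theorem 1.** *Assume (A1–2). There are $c,C,R_0>0$, depending only on $d$, such that for all large $n$, all $x\in B$ and all $R\in[R_0,T]$,*

$$
e^{-CR(\log R)^{3/2}}\le\Pr\big(A_n(x)>Rh\big)\le\Pr\Big(\sup_{|x'-x|\le h}A_n(x')>Rh\Big)\le e^{-cR(\log R)^{3/2}}.
$$

The exponent has a simple interpretation. A path that climbs for a distance $R$ without reaching a great height must mostly have a slope that is polynomially small in $R$. At that accuracy, the Gaussian kernel leaves about $\sqrt{\log R}$ degrees of freedom per unit length. Making each of them small costs a power of $R$ in probability.

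**Theorem 2.** *Assume (A1–2). There are $c,C>0$, depending only on $d$ and $\beta$, such that with probability tending to one,*

$$
c\rho_n\le\max_{i:\,X_i\in B}A_n(X_i)\le\sup_{x\in B}A_n(x)\le C\rho_n.
$$

Thus the largest background index exceeds the bandwidth by an unbounded factor, but it still tends to zero.

### 3.2 Inference for The Limiting Field

Let $A_Z(y)$ be the length of the gradient ascent line of $Z$ started at $y$.

**Theorem 3.** *There are $c,C,R_0>0$, depending only on $d$, such that for all $R\ge R_0$,*

$$
e^{-CR(\log R)^{3/2}}\le\Pr\big(A_Z(0)>R\big)\le\Pr\Big(\sup_{|y|\le1}A_Z(y)>R\Big)\le e^{-cR(\log R)^{3/2}}.
$$

The lower bound comes from an almost straight path. Folding can therefore change the logarithmic cost of a long path by at most a constant factor.

### 3.3 A Doubling Inequality for The Gaussian Kernel

Let $\mathcal H_s$ be the reproducing kernel Hilbert space of $k_s(x,y)=e^{-s|x-y|^2/2}$, and let $\varphi_s(x)=k_s(x,\cdot)$. For $S\subset\mathbb R^d$, define the *numerical rank*

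$$
r_s(S,\eta)=\min\Big\{\dim E:\ E\subset\mathcal H_s\text{ a subspace},\ \sup_{x\in S}\operatorname{dist}(\varphi_s(x),E)\le\eta\Big\}.
$$

**Theorem 4.** *For every bounded $S\subset\mathbb R^d$, all $s,\eta>0$ and every integer $m\ge1$,*

$$
r_{ms}\big(S,\sqrt2\,\eta^m\big)\le2m^{d+1}\,r_s(S,\eta).
$$

This is a metric analogue of the growth bounds for Hilbert functions of point sets (see [12]). No regularity of $S$ is needed. We will show that a long, nearly level path imposes many constraints that are independent at a very fine accuracy. Theorem 4 then shows that a fixed fraction of them remain independent at the coarser accuracy required for a probability bound.

## 4 Applications

To compare the background with the structure, we add one assumption.

- **(A3)** On a nonempty open set $V$, the law $P$ has a $C^1$ density $p$ with $\nabla p\ne0$. The set $B'\subset V$ is compact, and $nh^{d+2}/\log n\to\infty$.

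### 4.1 Anomaly Detection

**Corollary 5.** *Assume (A1–3). There is $r>0$ such that with probability tending to one,*

$$
\sup_{x\in B}A_n(x)\le C\rho_n<r\le\inf_{x\in B'}A_n(x).
$$

*In particular, $\Pr\big(A_n(X_1)\ge A_n(X_2)\mid X_1\in U,\ X_2\in V\big)\to0$.*

So if large values of the index are used to tell background from structure, the area under the ROC curve tends to zero. This does not conflict with the experiment in [14], which has five isolated outliers. Under (A1) the contamination is a fixed fraction of the sample, and it creates its own local modes.

### 4.2 Denoising

The reversed rule works. Discard an observation when its index is below $h\log n$. With probability tending to one, this removes every observation in $B$ and none in $B'$, and it does not require knowing $p_0$. By Theorem 2, $\rho_n$ is the smallest order of threshold that removes every observation in $B$.

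## 5 Discussion

We have determined the tail exponent and the maximum of the background index up to constant factors. We have not identified those constants. The results assume a deterministic bandwidth and exclude the boundary of the flat region. They also leave open the sparse regime in which $nh^d$ stays bounded. The factor $(\log R)^{3/2}$ comes from the Gaussian kernel, and we make no claim for other kernels.

## A Proof of Theorem 4

The functions $e^s_\alpha(x)=\sqrt{s^{|\alpha|}/\alpha!}\;x^\alpha e^{-s|x|^2/2}$ form an orthonormal basis of $\mathcal H_s$. Since $k_{ms}=k_s^m$, there is an isometry $\mathcal V:\mathcal H_{ms}\to\mathcal H_s^{\otimes m}$ with $\mathcal V\varphi_{ms}(x)=\varphi_s(x)^{\otimes m}$. (This is the beam splitter of quantum optics, where the trace identity below is standard.) Comparing Taylor coefficients gives

$$
\mathcal Ve^{ms}_\gamma=\sum_{\alpha^1+\dots+\alpha^m=\gamma}\Big(\frac{\gamma!}{m^{|\gamma|}\alpha^1!\cdots\alpha^m!}\Big)^{1/2}e^s_{\alpha^1}\otimes\dots\otimes e^s_{\alpha^m}.
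$$

Let $\Pi$ project onto a subspace attaining $r=r_s(S,\eta)$, and let $\Pi_j$ denote $\Pi$ acting on the $j$th factor. For fixed $\gamma$, the other $m-1$ indices determine $\alpha^j$. Only diagonal entries of $\Pi$ therefore contribute to the trace, and

$$
\operatorname{tr}(\mathcal V^*\Pi_j\mathcal V)=\sum_\alpha\langle\Pi e^s_\alpha,e^s_\alpha\rangle\prod_{i=1}^d\sum_{k\ge\alpha_i}\binom k{\alpha_i}m^{-\alpha_i}(1-1/m)^{k-\alpha_i}=m^dr.
$$

Put $O=\mathcal V^*(I-\Pi)^{\otimes m}\mathcal V$. The projections $\Pi_j$ commute, so $0\le I-O\le\sum_j\mathcal V^*\Pi_j\mathcal V$. Hence $\operatorname{tr}(I-O)\le m^{d+1}r$.

Let $E$ be spanned by the eigenvectors of $I-O$ with eigenvalue above $1/2$. Then $\dim E\le2m^{d+1}r$, and for $x\in S$,

$$
\operatorname{dist}(\varphi_{ms}(x),E)^2\le2\langle O\varphi_{ms}(x),\varphi_{ms}(x)\rangle=2\|(I-\Pi)\varphi_s(x)\|^{2m}\le2\eta^{2m}.\qquad\square
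$$

We record three standard facts for later use.

- **(K1)** $\|fg\|_{\mathcal H_{s+s'}}\le\|f\|_{\mathcal H_s}\|g\|_{\mathcal H_{s'}}$ (see [3]).
- **(K2)** Let $f$ be entire and real on $\mathbb R^d$, with $|f(z)|\le Me^{C_0|z-x|^2}$ for some $x\in\mathbb R^d$. If $s\ge4C_0$, then $\|f\varphi_s(x)\|_{\mathcal H_s}\le2^{d/2}M$. Indeed, expansion in the basis shows that the squared norm equals $(s/\pi)^d\int_{\mathbb C^d}|f(z)|^2e^{-s|z-x|^2}$.
- **(K3)** The map $\varphi_s$ is $\sqrt s$-Lipschitz, and $r_s(\cdot,\eta)$ is subadditive under unions. A unit cube has rank at most $C_{s,d}(\log(1/\eta))^d$ for $\eta\le1/2$. This holds because $\sum_{|\alpha|>k}e_\alpha^s(x)^2$ is the tail of a Poisson law with mean $s|x|^2$.

## B Proof of Theorem 1: Upper Bound

In Appendices B and C, the constants $c,C$ depend only on $d$. We take $R_0$ large and then $n$ large. Set $a=1/(12d)$ and $Q_w=w+[-\frac12,\frac12]^d$. The kernel $K$, and hence $G$, is extended holomorphically to $\mathbb C^d$.

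By (A1–2), $\lambda\ge p_0T^{60d}$. Each $Y_i$ has density $\lambda/n$ on $\mathcal B=\{|y|\le T^4\}$, and $\Pr(Y_i\in\mathcal B)\le1/2$. Note also that $n$ is a fixed power of $T$.

### B.1 Size of the Field

**Lemma 6.** *There are random variables $H_w$, for $w\in\mathbb Z^d$ with $|w|\le T^2$, such that*

$$
|\partial^\alpha G(z)|\le CH_we^{C|z-y|^2}\qquad(y\in Q_w,\ z\in\mathbb C^d,\ |\alpha|\le3). \tag{2}
$$

*Moreover, the event $\mathcal E$ on which*

$$
H_w\le(R+|w|)^{2/3}\ \text{ for all }w,\qquad\#\{w:|w|\le3R,\ H_w>R^{a/4}\}\le R^{1-a/4}
$$

*has probability at least $1-e^{-cR^{1+a/4}}$.*

*Proof.* Define the $\ell^2$-valued function

$$
\phi_w(y)=\Big(K(y-w)\frac{(y-w)^\alpha}{\sqrt{2^{|\alpha|}\alpha!}}\Big)_\alpha,\qquad\|\phi_w(y)\|^2=K(y-w),
$$

and put $H_w=\|\int\phi_w\,d\nu\|$. Expand the middle factor in $K(z-y)=K(z-w)e^{(z-w)\cdot(y-w)}K(y-w)$. Cauchy–Schwarz gives $|G(z)|\le H_we^{3|z-w|^2/2}$, and Cauchy's estimates give (2).

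For a set $D$ of lattice points, let $\phi=\bigoplus_{w\in D}\phi_w$. Then $\|\phi\|\le C$ and $\int\|\phi\|^2dy\le C|D|$. For a unit vector $v=(v_w)$,

$$
\int\langle v,\phi\rangle^2dy\le C\int\sum_w\|v_w\|^2K(y-w)^{1/2}dy\le C.
$$

The complement of $\mathcal B$ contributes $o(1)$ to the mean and to the variances of $\int\phi\,d\nu$.

We use Talagrand's inequality in the form of [4]. Consider a sum of i.i.d. centered Hilbert space vectors of norm at most $b$, whose variance in each unit direction is at most $v_0$. With probability at least $1-e^{-t}$, its norm is at most twice its expected norm plus $C(\sqrt{v_0t}+bt)$. Here $v_0\le C$ and $b\le C\lambda^{-1/2}$, so

$$
\Pr\Big(\sum_{w\in D}H_w^2>C(|D|+t)\Big)\le e^{-t}\qquad(0<t\le\lambda). \tag{3}
$$

For the first condition in $\mathcal E$, take $D=\{w\}$ and $t=c(R+|w|)^{4/3}$, and sum over $w$. For the second, take $|D|=k=\lceil R^{1-a/4}\rceil$ and $t=ckR^{a/2}$, and sum over the at most $(CR)^{dk}$ choices of $D$. $\square$

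Call $\gamma:[0,R]\to\mathbb R^d$ an *ascent curve* if it is piecewise $C^1$ with unit speed, $|\gamma(0)|\le1$, and

$$
(G\circ\gamma)'\ge\tfrac12|\nabla G\circ\gamma|>0.
$$

On $\mathcal E$, the field $G$ and its first two derivatives are at most $CR^{2/3}$ on $\{|y|\le3R\}$. Thus $\sigma\le\lambda^{-1/2}$ there. Along a step (1) from a point with $|y|\le2R$, the gradient changes by at most $|\nabla G(y)|/4$. So on $\mathcal E$, the event in the upper bound of Theorem 1 produces an ascent curve, namely the first $R$ units of the polygon through the iterates.

Put $L_j=2^{j-2}\log R$ and $\epsilon_j=e^{-L_j}$, and let

$$
I_j=\{t:\epsilon_j^2<|\nabla G(\gamma(t))|\le\epsilon_j\},\qquad\ell_j=\frac R{4(j+1)^2}.
$$

The time that $\gamma$ spends with gradient above $\epsilon_0=R^{-1/4}$ is at most $CR^{2/3+1/4}\le R/4$. Also $\sum_j\ell_j<R/2$. Hence one of the following holds.

- **(a)** The time spent with $|\nabla G|\le e^{-T^2}$ exceeds $1$.
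- **(b)** $|I_j|\ge\ell_j$ for some $j$ with $L_j<T^2$.

### B.2 Extremely Small Gradients

Let $\epsilon=2^{-k}e^{-T^2}$ with $k\ge0$, and partition space into cubes of diameter $\epsilon/R$. Suppose that $\gamma$ meets a cube at a point where $\epsilon/2<|\nabla G|\le\epsilon$. On $\mathcal E$, we have $|\nabla G|\le2\epsilon$ throughout that cube, so $G$ varies there by at most $2\epsilon^2/R$. Since $G\circ\gamma$ increases, the time spent in the cube with gradient in $(\epsilon/2,\epsilon]$ is at most $8\epsilon/R$.

Outside an event of probability $CR^de^{-c\lambda}$, every point of $\{|y|\le2R\}$ is within $1/2$ of some $Y_i$. On $\{|u|\le1/2\}$, the map $\nabla K$ is injective and its Jacobian is bounded away from zero. Conditioning on the other observations gives

$$
\Pr\big(|Y_i-y|\le\tfrac12,\ |\nabla G(y)|\le2\epsilon\big)\le C(\lambda/n)(\sqrt\lambda\,\epsilon)^d.
$$

Sum this over $i$ and over the at most $C(R^2/\epsilon)^d$ cube centers $y$. Off the exceptional event, the expected number of relevant cubes is at most $n^C$, uniformly in $k$. Summing over $k$ and using Markov's inequality, case (a) has probability at most $e^{-T^2/2}$ on $\mathcal E$.

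### B.3 From Length to Rank

Fix $j$ as in case (b) and drop it from $\epsilon,L,\ell$. Put $\delta=L^{-1/2}$. Then

$$
R\le\epsilon^{-4},\qquad L\le T^2,\qquad\ell\sqrt L\ge cR.
$$

Let $\Lambda=\{w\in\mathbb Z^d:Q_w\text{ meets }\gamma\}$. This set has at most $CR$ points, is connected under $\ell^\infty$ adjacency, and contains a point of norm at most $C$. There are therefore at most $e^{CR}$ possibilities for $\Lambda$. For a large constant $C_1$, define

$$
\Omega=\{y:\operatorname{dist}(y,\Lambda)\le3\sqrt L,\ \ \epsilon^4\le|\nabla G(y)|\le C_1\epsilon\}.
$$

**Lemma 7.** *There is a constant $C_2$ with the following property. On $\mathcal E$, if $|I_j|\ge\ell$, then for some coordinate $i$ and some $t_0\in[0,\delta)$, the set $S=\{y\in\Omega:y_i\in t_0+\delta\mathbb Z\}$ satisfies*

$$
r_s(S,\epsilon^{C_2})\ge c\ell\sqrt L\qquad\text{for all }s\ge C_2.
$$

*Proof.* **A long valley line.** Define

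$$
q=\sum_k(\partial_kG)^2,\qquad W(y)=\sum_{w\in\Lambda}K(y-w)^2,\qquad\Theta=\frac{Wq}{q^2+\epsilon^8}.
$$

Let $b\in[0,1/R]^d$. The function $e^{b\cdot y}W(y)$ is at least $c$ on $\gamma$, and it is at most $Ce^{-\operatorname{dist}(y,\Lambda)^2/2}$ everywhere. For $t\in I_j$, the function $e^{b\cdot y}\Theta(y)$ therefore attains its maximum on the level set $\{G=G(\gamma(t))\}$, say at $y^t$. Since $q(\gamma(t))>\epsilon^4$,

$$
e^{b\cdot y^t}\Theta(y^t)\ge\frac c{q(\gamma(t))}\ge c\epsilon^{-2}.
$$

Now $q/(q^2+\epsilon^8)\le\min(q^{-1},q\epsilon^{-8},\epsilon^{-4})$. These three bounds give, in turn,

$$
q(y^t)\le Cq(\gamma(t)),\qquad q(y^t)\ge c\epsilon^6,\qquad\operatorname{dist}(y^t,\Lambda)^2\le4L+C.
$$

Thus $y^t\in\Omega$. Put $\psi=\log\Theta$. By Lagrange's rule, $y^t$ belongs to

$$
\Gamma_b=\{y\in\Omega:\nabla\psi(y)+b\in\mathbb R\,\nabla G(y)\}.
$$

Partition $\Omega$ into Borel sets $\Omega_l$ on which $|\partial_lG|\ge|\nabla G|/\sqrt d$. On $\Omega_l$, the equations of $\Gamma_b$ are

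$$
\Psi_k(y):=\partial_k\psi-(\partial_l\psi+b_l)\frac{\partial_kG}{\partial_lG}=-b_k\qquad(k\ne l). \tag{4}
$$

When $d=1$ there are no equations, and $\Gamma_b=\Omega$.

By the theorems of Sard and Fubini, for almost every $b$ the set $\Gamma_b$ lies in a finite union of smooth one-dimensional manifolds. Apply the area formula to $G$ on $\Gamma_b$, and then substitute $v=G(\gamma(t))$. This gives

$$
\operatorname{length}(\Gamma_b)\ge\int_{\mathbb R}\sum_{\substack{y\in\Gamma_b\\G(y)=v}}\frac{dv}{|\nabla G(y)|}\ge c\int_{I_j}\frac{(G\circ\gamma)'}{|\nabla G\circ\gamma|}\,dt\ge c\ell.
$$

Projecting onto the coordinate axes, we obtain

$$
\sum_{i,l}\int_{\mathbb R}\#\{y\in\Gamma_b\cap\Omega_l:y_i=t\}\,dt\ge c\ell. \tag{5}
$$

**Nondegenerate crossings.** For fixed $i,l,b_l$, let $J_{il}$ be the Jacobian determinant of $y\mapsto((\Psi_k(y))_{k\ne l},y_i)$. Consider the contribution to (5) of the points with $|J_{il}|<\epsilon^{6d}$. By the area formula for this map, its average over $b$ is at most

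$$
d^2R^{d-1}\epsilon^{6d}\operatorname{Vol}(\Omega)\le CR^dL^{d/2}\epsilon^{6d}\le\epsilon/2.
$$

Fix a $b$ for which (5) holds and this contribution is at most $\epsilon$. Since $\ell\ge cR/\sqrt L$, deleting these points changes only the constant in (5).

Choose the largest remaining term $(i,l)$, and average over $t$ modulo $\delta$. For some $t_0$, we obtain $N_0=\lceil c\ell\sqrt L\rceil\le\epsilon^{-5}$ distinct points $x_1,\dots,x_{N_0}\in S\cap\Omega_l$. Each satisfies (4) and $|J_{il}|\ge\epsilon^{6d}$.

**Interpolation.** Put $D=Wq(q^2+\epsilon^8)\partial_lG$, and define a map $\Phi$ by

$$
\Phi_k=D\cdot(\Psi_k+b_k)\quad(k\ne l),\qquad\Phi_l(z)=\sin\big(\pi(z_i-t_0)/\delta\big).
$$

For $k\ne l$, the function $\Phi_k$ is a polynomial in $W,\nabla W,\nabla G,\nabla^2G$ with bounded degree and bounded coefficients. So $\Phi$ is entire, and it vanishes at every $x_k$. On $\Omega_l$ we have $W\ge\epsilon^9$ and hence $|D|\ge\epsilon^C$. Therefore

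$$
|\det\Phi'(x_k)|=\frac\pi\delta|D(x_k)|^{d-1}|J_{il}(x_k)|\ge\epsilon^C.
$$

On $\mathcal E$, the cubes meeting $\Omega$ have $H_w\le\epsilon^{-4}$. We also have $|W(z)|\le Ce^{|\operatorname{Im}z|^2}$ and $|\Phi_l(z)|\le e^{\pi^2L/4+|\operatorname{Im}z|^2}$. With (2) and Cauchy's estimates, these bounds give

$$
\|\Phi'(z)\|\le\epsilon^{-C}e^{C|z-x_k|^2}.
$$

Consider the Bezoutian

$$
\Delta_k(z)=\det\int_0^1\Phi'\big(x_k+\tau(z-x_k)\big)\,d\tau.
$$

The matrix inside the determinant maps $z-x_k$ to $\Phi(z)$. Hence $\Delta_k(x_{k'})=0$ for $k'\ne k$, while $\Delta_k(x_k)=\det\Phi'(x_k)$. By (K2), the functions $f_k=\Delta_k\varphi_s(x_k)/\Delta_k(x_k)$ satisfy

$$
f_k(x_{k'})=\mathbf 1\{k=k'\},\qquad\|f_k\|_{\mathcal H_s}\le\epsilon^{-C},
$$

uniformly over all sufficiently large $s$.

Suppose that an orthogonal projection $\Pi$ moves each $\varphi_s(x_k)$ by at most $\epsilon^{C_2}$. For $C_2$ large, every entry of the matrix $\langle f_k,\Pi\varphi_s(x_{k'})\rangle$ differs from that of the identity by less than $1/N_0$. This matrix is then invertible, so $\operatorname{rank}\Pi\ge N_0$. $\square$

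### B.4 From Rank to Probability

Call a sequence $x_1,\dots,x_N$ *$\eta$-independent* if each $\varphi_{1/6}(x_k)$ has distance at least $\eta$ from the span of its predecessors.

**Lemma 8.** *Let $x_1,\dots,x_N$ be deterministic and $\eta$-independent, with $N\le T^2$ and $|x_k|\le T^2$. For $e^{-T^2}\le\zeta\le1$,*

$$
\Pr\Big(\max_k|\nabla G(x_k)|\le\zeta\Big)\le(C\zeta\eta^{-2})^{dN}.
$$

*Proof.* Put $M=dN$, and let $\Sigma$ be the covariance matrix of $(\nabla Z(x_k))_k$. It is $\pi^{d/2}$ times the Gram matrix of the functionals $f\mapsto\partial_lf(x_k)$ on $\mathcal H_{1/2}$.

**The determinant.** By $\eta$-independence, there is $f_k\in\mathcal H_{1/6}$ of norm at most $1/\eta$ that equals $1$ at $x_k$ and vanishes at the earlier points. By (K1), the function

$$
f_k(y)^2\,(y-x_k)_l\,k_{1/6}(x_k,y)
$$

has norm at most $\sqrt6\,\eta^{-2}$ in $\mathcal H_{1/2}$. Its gradient vanishes at the earlier points and is the $l$th coordinate vector at $x_k$. So each functional has distance at least $\eta^2/\sqrt6$ from the span of its lexicographic predecessors. Together with Hadamard's inequality, this gives

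$$
(\eta^4/6)^M\le\det\Sigma\le C^M. \tag{6}
$$

**The characteristic function.** Let $\chi$ be the characteristic function of $(\nabla G(x_k))_k$. Integration against a product of Fejér kernels gives

$$
\Pr\Big(\max_k|\nabla G(x_k)|\le\zeta\Big)\le(2\zeta)^M\int_{|\theta|_\infty\le1/\zeta}|\chi(\theta)|\,d\theta. \tag{7}
$$

For such $\theta$, put $u(y)=\lambda^{-1/2}\sum_k\theta_k\cdot\nabla K(x_k-y)$. Then $\chi(\theta)=(\mathbb Ee^{\mathrm iu(Y_1)})^n$ and $\lambda\int u^2=\theta^\top\Sigma\theta$. Also $|u(y)|\le e^{-|y|^2/10}$ for $|y|\ge2T^2$. Restricting to $Y_1\in\mathcal B$ and $Y_2\notin\mathcal B$, we get

$$
1-|\mathbb Ee^{\mathrm iu(Y_1)}|^2=\mathbb E\big[1-\cos(u(Y_1)-u(Y_2))\big]\ge\frac\lambda{2n}\int_{\mathcal B}(1-\cos u)-\frac1n.
$$

Hence $|\chi(\theta)|\le\exp\big(\frac12-\frac\lambda4\int_{\mathcal B}(1-\cos u)\big)$. If $\sup|u|\le1$, this is at most $2e^{-\theta^\top\Sigma\theta/16}$.

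Otherwise, let $y_0$ be a point of largest norm in $\{|u|\ge1\}$. Then $|y_0|\le2T^2$ and $|u(y_0)|=1$. Moreover, $|u|\le1$ on a unit ball externally tangent to $\{|y|\le|y_0|\}$ at $y_0$.

On a complex polydisc of radius $4$ about the center of that ball, $|u|\le e^{3T^2}$. A Taylor polynomial of degree at most $CT^2$ therefore approximates $u$ within $1$ in the $C^1$ norm on the ball. Kellogg's inequality [10] states that a polynomial $p$ of degree $k$ satisfies $\sup|\nabla p|\le k^2\sup|p|$ on a unit ball. It follows that $|\nabla u|\le CT^4$ there.

Thus $1/2\le|u|\le1$ on a subset of $\mathcal B$ of volume at least $cT^{-4d}$, and

$$
|\chi(\theta)|\le2e^{-c\lambda T^{-4d}}\le e^{-T^5}.
$$

The right side of (7) is therefore at most $(C\zeta)^M(\det\Sigma)^{-1/2}+4^Me^{-T^5}$. By (6) and $\zeta^M\ge e^{-dT^4}$, the second term is absorbed into the first. The lower bound in (6) finishes the proof. $\square$

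### B.5 The Union Bound

Suppose that $\mathcal E$ and case (b) hold, and put $\eta=\epsilon^a$. Choose an integer $m$, depending only on $d$, with $m/6\ge C_2$ and $\sqrt2(2\eta)^m\le\epsilon^{C_2}$. Lemma 7 and Theorem 4 give

$$
r_{1/6}(S,2\eta)\ge c\ell\sqrt L. \tag{8}
$$

Delete from $S$ all cubes $Q_w$ with $H_w>\epsilon^{-a}$. If $\epsilon^{-a}\ge R^2$, nothing is deleted, because $H_w\le4R+3\sqrt L\le e^{aL}$ on the cubes meeting $\Omega$. Otherwise $L\le C\log R$, these cubes have $|w|\le3R$, and at most $R^{1-a/4}$ are deleted. By (K3), the rank drops by at most $CR^{1-a/4}(\log R)^d$. Since $\ell\sqrt L\ge cR$, inequality (8) survives with a smaller constant.

Let $\omega=\epsilon^{1+a}$. Round $t_0$ down to a multiple $t_1$ of $\omega$, and move each remaining point to a nearest point of the grid

$$
\{y:\ y_i\in t_1+\delta\mathbb Z,\ \ y_k\in\omega\mathbb Z\text{ for }k\ne i\}.
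$$

Each point moves by at most $\sqrt d\,\omega$. By (2), the gradient at the new points is at most $C\epsilon$. By (K3), their rank at accuracy $\eta$ is at least $N=\lceil c\ell\sqrt L\rceil$, where $cR\le N\le T^2$. Greedy selection gives an $\eta$-independent sequence of $N$ of them.

There are at most $de^{CR}\epsilon^{-2}$ choices of $(\Lambda,i,t_1)$. For each choice, at most $CRL^d\omega^{1-d}$ grid points lie within $4\sqrt L$ of $\Lambda$. Since $N\ge cR$, they have at most $(CL^d\omega^{1-d})^N$ subsets of size $N$.

Apply Lemma 8 once to each subset that admits an $\eta$-independent ordering. On $\mathcal E$, the probability of case (b) at scale $j$ is at most

$$
de^{CR}\epsilon^{-2}\big(CL^d\epsilon^{1-a(d-1)-2ad}\big)^N\le\epsilon^{N/4}\le e^{-c\ell_jL_j^{3/2}},
$$

where we used $3ad=1/4$. Finally,

$$
\ell_jL_j^{3/2}\ge c\,\frac{2^{3j/2}}{(j+1)^2}\,R(\log R)^{3/2}.
$$

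Summing over $j$, and adding the probabilities of $\mathcal E^c$ and of case (a), proves the upper bound. $\square$

## C Proof of Theorem 1: Lower Bound

Write $y=(y_1,y')$ and define

$$
\mathcal T=\{-1\le y_1\le R+2,\ |y'|\le1/R\},\qquad g(y)=\exp\Big(-\frac{(y_1-3R)^2}{2R^2}-\frac{|y'|^2}4\Big).
$$

On this tube, $c\le g\le1$, $\partial_1g\ge c/R$ and $\nabla_{y'}g=-gy'/2$. Suppose that $\mathcal E$ holds and

$$
\sup_{\mathcal T}|\nabla G-\nabla g|\le3R^{-2}. \tag{9}
$$

On $\mathcal T$ we have $\sqrt\lambda/n\le\sigma\le1$. A step (1) from $\mathcal T$ increases $y_1$ by at least $c\sigma/R$. The new transverse coordinate has norm at most

$$
(1-\sigma g/2)R^{-1}+3\sigma R^{-2}\le R^{-1}.
$$

So every iteration started in $\{|y|\le1/R\}$ leaves the tube through its far end, and has length greater than $R$. It remains to bound the probability of (9) from below.

### C.1 The Gaussian Field

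**Lemma 9.** $\pi_R:=\Pr\big(\sup_{\mathcal T}|\nabla Z-\nabla g|\le R^{-2}\big)\ge e^{-CR(\log R)^{3/2}}$.

*Proof.* We have $g=K*g_0$, where $g_0$ is a Gaussian function of bounded height with variances $R^2-1,1,\dots,1$. Thus $\|g_0\|_2^2\le CR$. The Cameron–Martin formula and symmetry give

$$
\pi_R\ge e^{-CR}\Pr\Big(\sup_{\mathcal T}|\nabla Z|\le R^{-2}\Big).
$$

Put $L=\log R$. Cover $\mathcal T$ by at most $CR/\sqrt L$ sets of the form $\{|y_1-v|\le\sqrt L,\ |y'|\le1/R\}$. On each, expand the entire function $\partial_lZ$ in a Taylor series about $(v,0)$.

The spectral density of $Z$ is proportional to $e^{-|\xi|^2}$, so $\operatorname{Var}(\partial^\alpha Z)\le C\alpha!$. The Taylor term with index $\alpha=(\alpha_1,\alpha')$ is therefore bounded by $s_\alpha|\xi_\alpha|$, where $\xi_\alpha$ is standard normal and

$$
s_\alpha=C(2\sqrt L)^{\alpha_1}(2/R)^{|\alpha'|}/\sqrt{\alpha!}.
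$$

Since $\sum_kt^k/\sqrt{k!}\le\sqrt2e^{t^2}$, there is a constant $C_3$ with

$$
\sum_\alpha(1+|\alpha|)\,s_\alpha\,e^{\alpha_1}R^{|\alpha'|}\le R^{C_3}.
$$

Require $|\xi_\alpha|\le R^{-C_3-3}$ for the at most $CL$ indices with $\alpha_1\le(C_3+3)L$ and $|\alpha'|\le C_3+3$. Require $|\xi_\alpha|\le1+|\alpha|$ for all other indices. These conditions imply $|\partial_lZ|\le2R^{-3}$ on the set.

Šidák's inequality [13] states that, for centered jointly Gaussian variables, the probability that all lie in given symmetric intervals is at least the product of the individual probabilities. It extends to countable families by a limit. The product is at least $e^{-CL^2}$ for each set and each $l$, and hence at least $e^{-CRL^{3/2}}$ overall. $\square$

### C.2 Transfer to the Sample

We use Zaitsev's theorem [16]. Let $\Xi$ be a sum of independent centered vectors in $\mathbb R^M$, each of norm at most $\tau$. Let $\Xi'$ be centered Gaussian with the same covariance. Then for every Borel set $E$ and every $t>0$,

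$$
\Pr(\operatorname{dist}(\Xi,E)\le t)\ge\Pr(\Xi'\in E)-CM^{5/2}\exp\Big(-\frac t{CM^{5/2}\tau}\Big). \tag{10}
$$

For use in Theorem 2, we treat several locations at once. Take $m\le T$ points $x^{(1)},\dots,x^{(m)}\in B$ at mutual distances at least $3hT^4$. Let $Y_i^{(k)}$ and $G^{(k)}$ be the corresponding rescaled data and fields. Let $\mathcal N\subset\mathcal T$ be an $R^{-3}$-net with at most $CR^{2d+2}$ points. Let $\Xi$ have the blocks

$$
\lambda^{-1/2}\sum_i\nabla K(y-Y_i^{(k)})\,\mathbf 1\{|y-Y_i^{(k)}|\le T\},\qquad y\in\mathcal N,\ k\le m.
$$

The summands are centered, because $\nabla K$ is odd and the density is constant. The matching Gaussian vector consists of the same truncated kernels integrated against $m$ independent white noises.

Here $M\le T^{6d}$ and $\tau\le\sqrt{M/\lambda}$. With $t=R^{-3}$, the error in (10) is at most $e^{-T^3}$. Removing the truncation changes each sample block by at most $nTe^{-T^2/2}\le R^{-3}$. It changes each Gaussian coordinate by a variable of variance at most $e^{-T^2/2}$. So all Gaussian blocks change by at most $R^{-3}$, except with probability $e^{-T^3}$.

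Consequently, with probability at least $1-(1-\pi_R)^m-2e^{-T^3}$, some $k$ satisfies

$$
\max_{\mathcal N}|\nabla G^{(k)}-\nabla g|\le R^{-2}+3R^{-3}.
$$

If $\mathcal E$ holds at that location, the Hessian of $G^{(k)}-g$ has norm at most $R$ on $\mathcal T$, and (9) follows. Thus

$$
\Pr\Big(\exists k:\ A_n(x)>Rh\text{ whenever }|x-x^{(k)}|\le h/R\Big)\ge1-(1-\pi_R)^m-(m+2)e^{-cR^{1+a/4}}. \tag{11}
$$

Taking $m=1$ and applying Lemma 9 completes the proof of Theorem 1. $\square$

## D Proofs of the Remaining Results

### D.1 Proof of Theorem 2

Let $R=\kappa\log n/(\log\log n)^{3/2}$ for a constant $\kappa>0$. Then $R(\log R)^{3/2}\sim\kappa\log n$.

**Upper bound.** Cover $B$ by $O(h^{-d})=o(n)$ balls of radius $h$ centered in $B$. For large $\kappa$, Theorem 1 and a union bound give $\sup_BA_n\le Rh$ with probability tending to one.

**Lower bound.** Choose $\kappa$ so small that $\pi_R\ge T^{-1/2}$. Since $hT^5\to0$, we can place $m=\lfloor T\rfloor$ points as in Section C.2 inside a fixed closed ball in the interior of $B$. We have $R^{1+a/4}/\log n\to\infty$, so the right side of (11) tends to one. Each of the $m$ balls of radius $h/R$ lies in $B$. All of them contain an observation, except with probability at most $me^{-c\lambda R^{-d}}\to0$. $\square$

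### D.2 Proof of Theorem 3

For the upper bound, repeat Appendix B with $Z$ in place of $G$ and no cutoff $T$. Gaussian concentration gives (3) for all finite $D$ and all $t>0$, so Lemma 6 holds on the whole lattice.

The first $R$ units of a gradient line of length greater than $R$ form an ascent curve. The sets $I_j$, $j\ge0$, cover all times at which its gradient is at most $\epsilon_0$, so case (a) is not needed. Lemma 7 is deterministic and is unchanged. Lemma 8 follows for all $N$ and $\zeta$ from (6) and the bound on a Gaussian density. Section B.5 then applies to every $j$.

For the lower bound, consider the event of Lemma 9. On it, $\partial_1Z\ge c/R$ throughout $\mathcal T$, and $\nabla Z$ points inward on the lateral boundary. The gradient line from $0$ therefore reaches $y_1=R+2$. $\square$

### D.3 Proof of Corollary 5

For $x\in B'$, let $v_x=\nabla p(x)/|\nabla p(x)|$. By compactness, there are $r,g_*>0$ such that the closed $2r$-neighborhood of $B'$ lies in $V$, and $v_x\cdot\nabla p(y)\ge2g_*$ whenever $x\in B'$ and $|y-x|\le r$.

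Let $\hat p$ be the Gaussian kernel density estimator. On the $r$-neighborhood of $B'$, the bias of $\nabla\hat p$ tends to zero uniformly, by continuity of $\nabla p$ and the decay of the kernel. Bernstein's inequality on a net of polynomial size bounds the random part uniformly by $O_P(\sqrt{\log n/(nh^{d+2})})$. So with probability tending to one, $v_x\cdot\nabla\hat p(y)\ge g_*$ for all such $x$ and $y$.

Since $\mathbb M(y)=y+h^2\nabla\hat p(y)/\hat p(y)$, each step from $\{|y-x|\le r\}$ increases $v_x\cdot y$ by at least $h^2g_*/\sup\hat p$. The iteration from $x$ must leave this ball, so $A_n(x)\ge r$. Theorem 2 and $\rho_n\to0$ give the first claim. The second follows by exhausting $U$ and $V$ with compact sets. $\square$
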